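# On the Exact Recovery of Curved Manifolds by Score Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing the empirical score function can make a diffusion model generate a non-singular density on a line that contains its training data. We show that such exact recovery survives curvature. Suppose the data lie on an unknown compact $k$-dimensional algebraic manifold, and smooth the score by minimizing the usual empirical loss over polynomials of degree $m$. Run to time zero with no early stopping or projection, the model produces a new point *exactly* on the manifold with probability tending to one. For $\beta$-Hölder densities, the reverse SDE attains the minimax rate $n^{-2\beta/(2\beta+k)}$ in KL divergence, and the probability flow ODE attains the minimax total variation rate up to logarithms. The same SDE memorizes its training set once $m\ge n^{1/k+\epsilon}$, and the exponent $1/k$ is sharp.

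## 1 Introduction

A score-based diffusion model (Song et al., 2021) is trained to fit the *empirical score function (ESF)* of a finite training set, and a perfect fit can only return training points. Any novelty in its samples must therefore come from the way in which the fit is imperfect. Chen (2026) gave a solvable example. For equally spaced points on a line in $\mathbb R^d$, a carefully tuned local average of the ESF generates a distribution that lies exactly on the line and has positive density between the points. Its KL divergence from the uniform distribution on the segment is finite, which neither the exact ESF nor early stopping can achieve.

That work raises three questions: whether the effect persists on nonlinear manifolds of higher dimension, whether it can result from training, and whether it yields a good density estimator. Much has since been proved about *approximate* manifold recovery (Section 5). The exact statement, however, looks like an accident of linearity. A curved manifold estimated from finitely many points is normally slightly misplaced, and then the generated and true distributions are mutually singular. Indeed, over the class of smooth manifolds, estimation in total variation is degenerate (Divol, 2022).

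In this work we show that the relevant property of a line is that it is *algebraic*. So are spheres, tori of angles, rotation groups, and regular configuration spaces with fixed bond lengths and angles. For all compact algebraic manifolds we answer the three questions together, using one model: the minimizer of the empirical loss among polynomials of degree $m$. The model is not given the equations of the manifold. With the SDE sampler, its output $\hat p_0$ satisfies

$$
\begin{aligned}
\mathrm{KL}(\text{true distribution}\,\|\,\hat p_0)&\to0 &&\text{if } 1\ll m\ll (n/\log n)^{1/k},\\
\mathrm{KL}(\text{empirical distribution}\,\|\,\hat p_0)&\to0 &&\text{if } m\ge n^{1/k+\epsilon}.
\end{aligned}
$$

A suitable degree in the first range is minimax optimal. To our knowledge, this is the first proof that a diffusion model trained on finitely many points of an unknown curved manifold converges to the un-noised data distribution in KL divergence or total variation.

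### 1.1 Notations

We write $\mathbb B_R$ for the closed centered ball of radius $R$ in $\mathbb R^d$, $\mathcal P_m$ for the polynomials of degree at most $m$, and $\|\cdot\|_q$ for the $L^2(q)$ norm. For a distribution $q_0$ we set $q_t=q_0*\mathcal N(0,tI)$, and throughout $\sigma=\sqrt t$. Constants $c,C,m_0$ may depend on the manifold, the density class and fixed exponents, but not on $m,n,t,T$ or the training set.

## 2 Background

Let $S=\{y_1,\dots,y_n\}$ be the training set and $p_0^{(n)}$ its empirical distribution. The ESF is $\nabla\log p_t^{(n)}$, and a score model $f_t$ is trained on the loss

$$\int_0^T t\,\big\|f_t-\nabla\log p^{(n)}_t\big\|^2_{p_t^{(n)}}\,dt,\qquad T\ge1. \tag{1}$$

To generate a sample, one draws $x_T\sim\mathcal N(0,TI)$ and runs one of the following backward in time:

$$\text{(SDE)}\quad dx_t=-f_t(x_t)\,dt+d\bar w_t,\qquad\qquad \text{(ODE)}\quad dx_t=-\tfrac12f_t(x_t)\,dt. \tag{2}$$

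The output is $\lim_{t\to0}x_t$. If the path explodes or has no limit, the output is a failure symbol, which counts against the model in every bound below. We denote the output laws by $\hat p_0^{\rm SDE}$ and $\hat p_0^{\rm ODE}$.

We assume that $S$ lies on an *algebraic manifold* $M\subset\mathbb B_1$ of dimension $1\le k<d$. This means that $M$ is the common zero set of polynomials $F_1,\dots,F_L$ whose Jacobian has rank $d-k$ everywhere on $M$. It need not be connected. The target is $p_0=\rho\,\mathrm{vol}_M$, where

$$\rho\ge 1/A,\qquad \|\rho\|_{C^\beta(M)}\le A,\qquad \beta>0. \tag{3}$$

We write $s_t=\nabla\log p_t$ for its score.

## 3 Mathematical Analysis

We model smoothing by restricting the degree. Let $B_m=m^{\log m}$ and

$$\mathcal F_{t,m}=\Big\{f\in\mathcal P_m^d:\ \sup_{\mathbb B_2}|tf|\le B_m\Big\},\qquad \hat s_t=\operatorname*{arg\,min}_{f\in\mathcal F_{t,m}}\big\|f-\nabla\log p_t^{(n)}\big\|_{p_t^{(n)}}. \tag{4}$$

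By strict convexity and compactness, $\hat s_t$ is unique and continuous in $t>0$. It minimizes (1) over these classes, and from now on it drives (2). The space $\mathcal P_m^d$ is the function class of wide two-layer networks with activation $z\mapsto z^m$. The superpolynomial cap $B_m$ plays the role of a very loose bound on the weights.

### 3.1 A solvable case: seven points on a circle

**Proposition 1.** *Let $d=2$ and $m=3$, and let $S$ be a regular $n$-gon on the unit circle with $n\ge7$. Then*

$$\hat s_t(x)=\frac{1+2t-24t^2-16t^3-|x|^2}{2t\,(1+7t+16t^2+8t^3)}\;x, \tag{5}$$

*and $\hat p_0^{\rm ODE}$ is exactly the uniform distribution on the circle.*

The proof is in Appendix A.2. The samples fill the arcs between training points, rather than the chords. The reason is visible in (5): the coefficient of the pole at $t=0$ is $\frac12(1-|x|^2)x$. The loss forces this coefficient to vanish on $S$, and a cubic that vanishes at seven points of a circle vanishes on all of it.

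### 3.2 The training set acts as a density

Levine & Weiss (2026) observed that a polynomial denoiser of degree $m$ depends on the data only through moments of degree at most $2m$. We use this to replace $S$ by a density on $M$. Let $u$ be the unique element of $\mathcal P_{2m}|_M$ with

$$\int_M fu\,d\mathrm{vol}=\int f\,d\big(p_0^{(n)}-p_0\big)\qquad\text{for all }f\in\mathcal P_{2m}. \tag{6}$$

**Lemma 2.** *(a) If $\|u\|_{L^\infty(M)}\le1/(2A)$, then $\tilde p_0=(\rho+u)\mathrm{vol}_M$ is a probability distribution with $\frac12p_0\le\tilde p_0\le\frac32p_0$. For every $t>0$, $\hat s_t$ minimizes $\|f-\nabla\log\tilde p_t\|_{\tilde p_t}$ over $\mathcal F_{t,m}$.*

*(b) If $S$ is i.i.d. from $p_0$ and $m^k\log n\le n$, then with probability at least $1-1/n$,*

$$\|u\|^2_{L^\infty(M)}\le C\,\frac{m^k\log n}{n},\qquad \|u\|^2_{L^2(M)}\le C\,\frac{m^k+\log n}{n}.$$

This is proved in Appendix A.1. Training on $S$ is thus *identical* to training on infinitely many samples from a positive density on $M$. Next we bound the approximation error $E_m(t):=\min_{f\in\mathcal F_{t,m}}\|f-s_t\|_{p_t}$.

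**Lemma 3.** *For every integer $r>\beta+1$, all $m\ge m_0$ and all $t>0$,*

$$E_m(t)\le C\omega_m(t)+\frac{Cm^{-r}}{\sigma+t},\qquad \omega_m(t):=\begin{cases}\sigma^{\beta-1}+m^{1-\beta},&\sigma\le1/m,\\ \sigma^{\beta-1}(m\sigma)^{-r},&\sigma>1/m.\end{cases}$$

The proof, in Appendix A.3, approximates the singular part of the score by a polynomial that vanishes on $M$.

### 3.3 Effect on the denoising dynamics

The term $m^{-r}/\sigma$ is not square-integrable at $t=0$. It cannot be removed in general, because the projector onto the normal space of $M$ need not be polynomial. Hence Girsanov's theorem alone does not reach time zero. We instead follow individual trajectories through the last stage of denoising.

**Proposition 4.** *Suppose $m\ge m_0$ and $\|u\|_{L^\infty(M)}\le1/(2A)$, and let $t_1=B_m^{-6}$. If either sampler is started from $p_{t_1}$ at time $t_1$, its output law is at least $(1-\eta_m)p_0$ as a measure, where $\eta_m=C(m^2/B_m)^{\min(\beta,1)}$.*

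The proof, in Appendix A.4, shows that for most realizations of the noise this stage induces a map of $M$ onto itself that barely stretches distances. The time $t_1$ appears only in the analysis. We arrive at the main result, which does not require $S$ to be random.

**Theorem 5.** *Let $S\subset M$ be any finite training set, let $\rho$ satisfy (3), and let $m\ge m_0$.*

*(a) If $\|u\|_{L^\infty(M)}\le 1/(2A)$, then*
$$\mathrm{KL}\big(p_0\,\|\,\hat p_0^{\rm SDE}\big)\le C\big(m^{-2\beta}+\|u\|_{L^2(M)}^2+T^{-1}\big).$$

*(b) If $\|u\|_{L^\infty(M)}\le m^{-\beta}$, then*
$$\mathrm{TV}\big(p_0,\hat p_0^{\rm ODE}\big)\le C\big(m^{-\beta}\log^2m+T^{-1/2}\big).$$

The two parts are proved in Appendices A.5 and A.6. Substituting Lemma 2(b) gives the following.

**Corollary 6.** *Let $S$ be i.i.d. from $p_0$, with $n$ large and $T\ge n$. Each of the following holds with probability at least $1-1/n$:*

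$$
\begin{aligned}
\mathrm{KL}\big(p_0\,\|\,\hat p_0^{\rm SDE}\big)&\le C\Big(m^{-2\beta}+\frac{m^k+\log n}n\Big)&&\text{if } m_0\le m\le c\,(n/\log n)^{1/k},\\
\mathrm{KL}\big(p_0\,\|\,\hat p_0^{\rm SDE}\big)&\le C\,n^{-\frac{2\beta}{2\beta+k}}&&\text{if } m=\big\lceil n^{\frac1{2\beta+k}}\big\rceil,\\
\mathrm{TV}\big(p_0,\hat p_0^{\rm ODE}\big)&\le C\,n^{-\frac{\beta}{2\beta+k}}\log^3n&&\text{if } m=\big\lfloor c\,(n/\log n)^{\frac1{2\beta+k}}\big\rfloor.
\end{aligned}
$$

Since $p_0(M\setminus S)=1$, these bounds also control the probability that a sample is off the manifold or is a training point. Indeed, $\hat p_0(M\setminus S)$ is at least $e^{-\mathrm{KL}}$ and at least $1-\mathrm{TV}$.

The KL rate is optimal even when $M$ is known. For $A$ large, perturb the uniform density by order $h^{-k}$ disjoint mean-zero bumps of width $h=n^{-1/(2\beta+k)}$ and height $ch^\beta$. The classical Assouad argument (Tsybakov, 2009, Chapter 2) gives a worst-case total variation error of at least $ch^\beta$ with constant probability, for any estimator. Pinsker's inequality then gives $ch^{2\beta}$ in KL.

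### 3.4 Too little smoothing: memorization

**Theorem 7.** *Fix $\epsilon>0$. Let $S$ be i.i.d. from $p_0$, $T\ge n$ and $m\ge n^{1/k+\epsilon}$. Then $\mathrm{KL}(p_0^{(n)}\|\hat p_0^{\rm SDE})\to0$ in probability. In particular, the output is a training point with probability tending to one.*

This is proved in Appendix A.7. Together with Corollary 6, it places the transition where the resolution $1/m$ meets the sample spacing $n^{-1/k}$. The parameter count, of order $m^d$, does not locate the transition. When $d>2\beta+k$, the minimax optimal model already has polynomially more parameters than training points.

## 4 Discussions and Limitations

In the example of Chen (2026), the normal component of the score survives smoothing because it is linear. Here it survives because a low-degree polynomial that vanishes on enough points of $M$ vanishes on all of $M$. The attraction of strength $1/t$ toward the training points is thereby extended to the whole manifold.

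The same reasoning says when the model hallucinates, in the sense of Aithal et al. (2024). Suppose no nonzero polynomial of degree at most $m$ vanishes on $S$. Then the least-squares problem (4) stays nondegenerate at $t=0$, so $\hat s_t$ extends continuously to $t=0$. The output, when it exists, then has a Lebesgue density and misses $M$ almost surely.

**Limitations.** The data must be noiseless and the manifold algebraic. Some restriction on the manifold is unavoidable for these losses (Divol, 2022). We study exact minimizers and continuous-time samplers, and make no claim about gradient training of ReLU networks. We do not track how the constants depend on $d$ and $M$, and the optimal degree depends on $\beta$ and $k$. Theorem 7 covers only the SDE.

## 5 Related works

**Score smoothing.** Scarvelis et al. (2023) showed that smoothed scores direct samples to barycenters of training points. Gabriel et al. (2025) bound the KL divergence at a positive noise level for data on a subspace. Farghly et al. (2025) show that log-domain smoothing adapts to curved manifolds, also at a positive noise level. The criterion we adopt, finite KL divergence at time zero, is that of Chen (2026).

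**Diffusion models and the manifold hypothesis.** Wasserstein guarantees are given by Oko et al. (2023), Tang & Yang (2024), Azangulov et al. (2024), Lyu et al. (2025) and Fu et al. (2026). Shen et al. (2026) prove coverage at a positive resolution. Most of these works allow general smooth manifolds, but their conclusions are compatible with an output that is singular to $p_0$. Pidstrigach (2022) obtains exact support recovery by assuming an integrability condition on the score error, and Alieva et al. (2026) also study support recovery. Theorem 5 makes no assumption on the score error. The normal–tangential expansion in Appendix A.3 is a quantitative form of one used by Li et al. (2025), among others.

**Polynomial models.** Besides Levine & Weiss (2026), polynomial score regression is analyzed in *Learning a distribution can be exponentially easier than learning its score* (2026). Algebraic varieties are known to be identifiable from finite samples (Breiding et al., 2018), so one could design an estimator that first finds the equations and then estimates the density. Our results show that score matching followed by denoising performs both steps unaided, at the optimal rate.

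## A Appendix

**Notations and standard facts.** Throughout, $m$ is large and $z\sim\mathcal N(0,I)$. At a point of $M$, $P$ and $P^\perp$ are the tangential and normal projectors. We write $\pi$ for the nearest-point map onto $M$ and $\nu(x)=x-\pi(x)$. We fix a smooth $\zeta:\mathbb R^d\to[0,1]$ that equals $1$ on $\mathbb B_{1/2}$ and vanishes outside $\mathbb B_1$.

*Polynomials on $M$.* On a compact algebraic manifold, the tangential gradient of $f\in\mathcal P_m$ is bounded by $Cm\|f\|_{L^\infty(M)}$ (Bos et al., 1995; Berman & Ortega-Cerdà, 2015, Theorem 9). So $|f|$ exceeds half its maximum on a geodesic ball of radius $c/m$. The inequality can also be iterated, since Cramer's rule applied to $\nabla F$ gives polynomial tangent fields that span every tangent space. Interpolating for non-integer $\alpha$, we get

$$\|f\|_{L^\infty(M)}\le Cm^{k/2}\|f\|_{L^2(M)},\qquad \|f\|_{C^\alpha(M)}\le Cm^\alpha\|f\|_{L^\infty(M)}. \tag{7}$$

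*Polynomials on balls.* Let $f\in\mathcal P_m$ with $|f|\le1$ on $\mathbb B_R$. The inequalities of Bernstein and Chebyshev, applied on lines, give

$$|\nabla f(x)|\le \frac{m}{R-|x|}\quad(|x|<R),\qquad |f(x)|\le\Big(\frac{2|x|}R\Big)^m\quad(|x|\ge R). \tag{8}$$

Suppose $R\ge3/2$ and $R^2\ge144mt$. If $y\in\mathbb B_1$ and $x=y+\sigma z\notin\mathbb B_R$, then $|x|\le3\sigma|z|$, so $f(x)^2\le e^{2m|x|^2/R^2}\le e^{|z|^2/8}$. Hence, for any $q_0$ supported in $\mathbb B_1$,

$$\|f\,\mathbb 1_{\mathbb B_R^c}\|_{q_t}\le Ce^{-cR^2/t}. \tag{9}$$

Unless stated otherwise, $R=\max(2,12\sqrt{mt})$. For bounded $h$, let $\Pi h$ be a componentwise best uniform approximation of $h$ on $\mathbb B_R$ of degree at most $m/4$. Let $[h]_\alpha$ be the top-order $C^\alpha$ seminorm. On $\mathbb B_R$ we have $|\Pi h|\le C\|h\|_\infty$ and, by Jackson's theorem, $|h-\Pi h|\le C(R/m)^\alpha[h]_\alpha$. With (9),

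$$\|h-\Pi h\|_{q_t}\le C(R/m)^\alpha[h]_\alpha+Ce^{-c(m+1/t)}\|h\|_\infty. \tag{10}$$

*Entropy bounds.* Let $q_0$ be supported in $\mathbb B_1$, so that $\mathrm{KL}(q_T\|\mathcal N(0,TI))\le1/(2T)$ by convexity. For $0\le\tau<T$, Girsanov's theorem gives

$$\mathrm{KL}\big(q_\tau\|\hat p^{\rm SDE}_\tau\big)\le\frac1{2T}+\frac12\int_\tau^T\|\hat s_t-\nabla\log q_t\|^2_{q_t}\,dt. \tag{11}$$

No Novikov or non-explosion condition is needed. One stops both processes on leaving a large ball, or at a small positive time, and passes to the limit by lower semicontinuity (cf. Chen et al., 2023). We also use the integrated de Bruijn identity

$$\frac12\int_0^\infty\|\nabla\log q_t-s_t\|_{q_t}^2\,dt\le\mathrm{KL}(q_0\|p_0). \tag{12}$$

### A.1 Proof of Lemma 2

(a) For compactly supported $q_0$ and $f\in\mathcal P_m^d$, integration by parts (Hyvärinen, 2005) gives

$$\|f-\nabla\log q_t\|_{q_t}^2=\int\mathbb E\big[(|f|^2+2\operatorname{div}f)(y+\sigma z)\big]\,q_0(dy)+\|\nabla\log q_t\|^2_{q_t}. \tag{13}$$

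The integrand is a polynomial in $y$ of degree at most $2m$. By (6), $\tilde p_0$ and $p_0^{(n)}$ integrate such polynomials equally, so the two objectives differ by a constant. The other claims follow from $|u|\le\rho/2$ and from (6) with $f=1$.

(b) Let $K$ be the reproducing kernel of $\mathcal P_{2m}|_M$ in $L^2(M)$. Then $u(y)=\frac1n\sum_i\big(K(y,y_i)-\mathbb EK(y,y_i)\big)$. By (7), $|K|\le Cm^k$, and $\mathbb EK(y,y_i)^2\le AK(y,y)\le Cm^k$. Also by (7), $\|u\|_{L^\infty(M)}$ is at most twice the maximum of $|u|$ over a $(c/m)$-net of $Cm^k$ points. Bernstein's concentration inequality and a union bound give the first estimate.

Next, $Z=\|u\|_{L^2(M)}$ is the supremum of $\int f\,d(p_0^{(n)}-p_0)$ over the unit ball of $\mathcal P_{2m}|_M$. These functions have variance at most $A$ and are bounded by $Cm^{k/2}$, and $\mathbb EZ^2\le Cm^k/n$. Talagrand's inequality (Bousquet, 2002) gives

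$$Z\le2\,\mathbb EZ+C\sqrt{\log n/n}+Cm^{k/2}\log n/n$$

with probability at least $1-1/(2n)$. This implies the second estimate. □

### A.2 Proof of Proposition 1

The $n$-gon has the same moments as the uniform distribution up to degree $n-1\ge6$. By (13), the minimizer over $\mathcal P_3^2$ is therefore $O(2)$-equivariant, so it has the form $(a+b|x|^2)x$. The moments $\mu_j=\mathbb E|y+\sigma z|^{2j}$ for $|y|=1$ are

$$\mu_1=1+2t,\qquad\mu_2=1+8t+8t^2,\qquad\mu_3=1+18t+72t^2+48t^3.$$

The normal equations are $a\mu_1+b\mu_2=-2$ and $a\mu_2+b\mu_3=-4\mu_1$, with solution (5). It satisfies $|t\hat s_t|\le3<B_3$ on $\mathbb B_2$, so it solves (4).

The ODE preserves the direction of $x_t$, which is uniform. The quantity $w=|x_t|^{-2}$ solves the linear equation $\dot w=aw+b$. As $b<0$, it stays positive backward in time. As $a=\frac1{2t}+O(1)$ and $a+b=O(1)$, we get $w-1=O(\sqrt t)$. □

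### A.3 Proof of Lemma 3

**Step 1: large times.** Let $t\ge m^{-1/2}$. The function $D_t(x)=x+ts_t(x)$ is the posterior mean of a variable in $\mathbb B_1$. Its $j$th derivative is $t^{-j}$ times a posterior cumulant, so $[D_t]_j\le Ct^{-j}$. By (10), the feasible function $(\Pi D_t-x)/t$ has error at most $Ct^{-1}\big((mt)^{-j/2}+e^{-cm}\big)$. For large $j$ this is at most $Cm^{-r}/(\sigma+t)$. This step uses only that $p_0$ is supported in $\mathbb B_1$. From now on, $t\le m^{-1/2}$.

**Step 2: the score near $M$.** Let $U$ be a closed tube around $M$ with radius less than half the reach. For $x\in U$ and $y\in M$, set

$$\psi(x,y)=|x-y|^2-|\nu(x)|^2,\qquad H_th(x)=t^{-k/2}\int_Me^{-\psi(x,y)/2t}h(y)\,d\mathrm{vol}(y).$$

The reach condition gives $\frac12|y-\pi(x)|^2\le\psi\le\frac32|y-\pi(x)|^2$, so $c\le H_t\rho\le C$. On $U$ we have $s_t=-\nu/t+\nabla\log H_t\rho$. We claim that

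$$\|H_th\|_{C^j(U)}\le C\sigma^{-j}\|h\|_\infty,\qquad \|H_th\|_{C^\alpha(U)}\le C\|h\|_{C^\alpha(M)}. \tag{14}$$

The first bound follows by differentiating under the integral, since $\nabla_x\psi=2(\pi(x)-y)$ and the higher derivatives of $\psi$ are bounded.

For the second, use a smooth cutoff to remove the $y$ far from $\pi(x)$. Their contribution is $O(e^{-c/t})\|h\|_\infty$ in every $C^j$ norm. For the rest, work locally in $x$ and let $y=Y(x,w)$, $w\in\mathbb R^k$, be normal coordinates at $\pi(x)$ that depend smoothly on $x$. With $w=\sigma\xi$, the integral becomes

$$\int e^{-\psi(x,Y(x,\sigma\xi))/2t}\,h(Y(x,\sigma\xi))\,J(x,\sigma\xi)\,d\xi,$$

where $J$ is smooth and compactly supported in $w$. For every $x$, $\psi(x,Y(x,w))$ vanishes to second order at $w=0$, so all its $x$-derivatives are $O(|w|^2)$. Every $x$-derivative of the exponential is thus $O(e^{-c|\xi|^2})$, and (14) follows.

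Mollification splits $\rho$ into a part with $C^j$ norm at most $C(1+\sigma^{\beta-j})$ and a part bounded by $C\sigma^\beta$. By (14), $\|H_t\rho\|_{C^j(U)}\le C(1+\sigma^{\beta-j})$. The chain rule gives the same bound for $\log H_t\rho$, because $\sum_i(j_i-\beta)_+\le(\sum_ij_i-\beta)_+$.

Let $\chi$ be a smooth cutoff supported inside $U$ and equal to $1$ near $M$, and put $b_t=\chi\nabla\log H_t\rho$. Since $|s_t(x)|\le(1+|x|)/t$, Gaussian tails give

$$\|s_t+\chi\nu/t-b_t\|_{p_t}\le Ce^{-c/t}. \tag{15}$$

Moreover $\|b_t\|_{C^j}\le C(1+\sigma^{\beta-1-j})$ for all $j\ge0$. If $\beta>1$, then (14) also gives $\|b_t\|_{C^{\beta-1}}\le C$.

**Step 3: the singular part.** Near each point of $M$, some $d-k$ of the $F_l$ are coordinates transverse to $M$. Away from $M$, $\sum_lF_l^2>0$. Since $\chi\nu$ vanishes on $M$, Hadamard's lemma and a partition of unity give $\chi\nu=\sum_lF_lc_l$ with $c_l\in C_c^\infty(\mathbb R^d;\mathbb R^d)$. Define

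$$g=\sum_lF_l\,\Pi c_l\in\mathcal P_m^d.$$

As $R\le12m^{1/4}$, the errors $|c_l-\Pi c_l|$ on $\mathbb B_R$ decay faster than any power of $m$. In particular $|g|\le C$ on $\mathbb B_R$. Using $\|F_l\|_{p_t}\le C\sigma$, the identity $\nabla\nu=P^\perp$ on $M$, and (9), we obtain

$$g|_M=0,\qquad\sup_M\|\nabla g-P^\perp\|\le Cm^{-r},\qquad\|g-\chi\nu\|_{p_t}\le Cm^{-r}\sigma. \tag{16}$$

**Step 4: the regular part.** We approximate $b_t$ using (10), whose exponential term is $O(m^{-r})$.

- If $\sigma\le1/m$ and $\beta\le1$, use $0$. The error is at most $C\sigma^{\beta-1}$.
- If $\sigma\le1/m$ and $\beta>1$, use $\Pi b_t$ with $\alpha=\beta-1$. The error is at most $Cm^{1-\beta}$.
- If $1/m<\sigma\le m^{-1/2}$, then $R\le12$. With $\alpha=r$, the error of $\Pi b_t$ is at most $C\sigma^{\beta-1}(m\sigma)^{-r}$.
- If $\sigma>m^{-1/2}$, then $R/m=12\sigma m^{-1/2}$. With $\alpha=2r$, the error of $\Pi b_t$ is at most $Cm^{-r}/\sigma$.

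Adding $-g/t$ gives a polynomial $f$ with $|tf|\le C\le B_m$ on $\mathbb B_2$. The lemma follows from (15) and (16). □

### A.4 Proof of Proposition 4

Let $t\le t_1$ and $G_t=-t\hat s_t$. Take $g$ from (16), with $r>\beta+k+2$. By (8), the second derivatives of $G_t$ and $g$ on $\mathbb B_{3/2}$ are at most $\Lambda:=Cm^2B_m$. Put $\delta=\Lambda t_1^{1/3}=Cm^2/B_m$, which tends to zero.

**Step 1: the learned score on $M$.** Let $\tilde s_t=\nabla\log\tilde p_t$. The decomposition (15) also holds for $\rho+u$. By (7) and (14), its regular part is bounded by $C(\sigma^{\beta-1}+m)$. Since $-g/t$ is feasible, Lemma 2(a) and (16) give

$$\|G_t-g\|_{\tilde p_t}\le2t\,\|\tilde s_t+g/t\|_{\tilde p_t}\le C\sigma\,(m^{-r}+\sigma^\beta+m\sigma)\le C\sigma m^{-r}.$$

The last step uses $\sigma\le B_m^{-3}$.

Write $e=G_t-g$. For $y\in M$ and $|z|\le1$, we have $e(y+\sigma z)=e(y)+\sigma\nabla e(y)z+O(\Lambda t)$. Integrate the square over $y$ and $|z|\le1$, where the first two terms are orthogonal. This gives

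$$\|e\|_{L^2(M)}+\sigma\|\nabla e\|_{L^2(M)}\le C(\sigma m^{-r}+\Lambda t)\le C\sigma m^{-r}.$$

Apply (7) to the entries of $e$ and $\nabla e$, and recall that $g=0$ and $\nabla g\,P=0$ on $M$. For large $m$, everywhere on $M$ and for all $t\le t_1$,

$$|G_t|\le\sigma,\qquad\|\nabla G_t\,P\|\le\sigma,\qquad\|\nabla G_t-P^\perp\|\le\tfrac1{20}. \tag{17}$$

**Step 2: trajectories land on $M$.** Write $x_{t_1}=y+\sqrt{t_1}z$ with $y\sim p_0$. Both samplers can be represented as

$$x_t=x_{t_1}-\theta\int_t^{t_1}G_s(x_s)\frac{ds}s+w_t-w_{t_1}.$$

For the SDE, $\theta=1$ and $w$ is an independent Brownian motion with $w_0=0$. For the ODE, $\theta=\frac12$ and $w=0$.

Let $\Omega$ be the event that $\sqrt{t_1}|z|\le t_1^{1/3}$ and $|w_t|\le t^{1/3}$ for all $t\le t_1$. The variable $\sup_{t\le1}|w_t|/t^{1/3}$ is square-integrable, so Brownian scaling gives $\mathbb P(\Omega^c)\le Ct_1^{1/3}$. Fix $(z,w)\in\Omega$ and let $y\in M$ vary.

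Put $v=x_t-w_t$ and $\ell=|\nu(v)|$, and let a prime denote differentiation in $\log(t_1/t)$. Then $v'=-\theta G_t(v+w_t)$. As long as $0<\ell\le20t^{1/3}$, Taylor expansion at $\pi(v)$ and (17) give

$$\ell'=\frac{\nu(v)\cdot v'}{\ell}\le\theta\Big(-\tfrac{19}{20}\ell+\sigma+\tfrac{21}{20}t^{1/3}+C\delta t^{1/3}\Big)\le\theta\Big(-\tfrac{19}{20}\ell+3t^{1/3}\Big).$$

Initially $\ell\le2t_1^{1/3}$. At $\ell=20t^{1/3}$ we would have $\ell'\le-8t^{1/3}<(20t^{1/3})'$. Hence $\ell\le20t^{1/3}$ for all $t\le t_1$, and the same expansion gives $|v'|\le Ct^{1/3}$. So $x_t$ converges to a point $\Phi(y)\in M$, and

$$|x_t-\Phi(y)|\le Ct^{1/3}\quad\text{uniformly in }y. \tag{18}$$

Thus $\Phi:M\to M$ is continuous and within $Ct_1^{1/3}$ of the identity. It is homotopic to the identity through $\pi((1-\lambda)y+\lambda\Phi(y))$. It therefore has degree one modulo 2 on each component, and is **surjective**.

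**Step 3: $\Phi$ barely stretches.** Let $\xi$ be the derivative of $x_t$ with respect to $y$ in a unit tangent direction, so that $\xi'=-\theta\nabla G_t(x_t)\xi$. Take $P$ and $P^\perp$ at the endpoint $\Phi(y)$. By (17) and (18),

$$\nabla G_t(x_t)=(I+\Delta_t)P^\perp+O(\Lambda t^{1/3}),\qquad\|\Delta_t\|\le\tfrac1{20}.$$

Hence $N=|P\xi|+|P^\perp\xi|$ satisfies, almost everywhere,

$$N'\le-\theta\big(1-\tfrac2{20}\big)|P^\perp\xi|+C\Lambda t^{1/3}N\le C\Lambda t^{1/3}N.$$

Initially $N\le1+Ct_1^{1/3}$, so Grönwall's inequality gives $|\xi|\le N\le1+C\delta$ for all $t$. Length is lower semicontinuous under uniform limits. So $\Phi$ is $(1+C\delta)$-Lipschitz for the geodesic distance.

**Step 4: the density.** By surjectivity, every Borel set $E\subset M$ equals $\Phi(\Phi^{-1}E)$. Therefore $\mathrm{vol}(\Phi^{-1}E)\ge(1+C\delta)^{-k}\mathrm{vol}(E)$. By (3), also $\rho\ge(1-C\delta^{\min(\beta,1)})\,\rho\circ\Phi$. Together these give $\Phi_\#p_0\ge(1-C\delta^{\min(\beta,1)})p_0$. Averaging over $(z,w)\in\Omega$ completes the proof. □

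### A.5 Proof of Theorem 5(a)

By Lemma 2(a), for every $f\in\mathcal F_{t,m}$,

$$\|\hat s_t-s_t\|_{\tilde p_t}\le\|f-\tilde s_t\|_{\tilde p_t}+\|\tilde s_t-s_t\|_{\tilde p_t}\le\|f-s_t\|_{\tilde p_t}+2\|\tilde s_t-s_t\|_{\tilde p_t}.$$

We have $\frac12p_t\le\tilde p_t\le\frac32p_t$ and $\mathrm{KL}(\tilde p_0\|p_0)\le\int_M u^2/\rho\le A\|u\|^2_{L^2(M)}$. So (11) and (12) yield

$$\mathrm{KL}\big(p_{t_1}\|\hat p_{t_1}^{\rm SDE}\big)\le\frac1{2T}+C\int_{t_1}^\infty E_m(t)^2dt+C\|u\|_{L^2(M)}^2=:\kappa.$$

By Lemma 3, the integral is at most $Cm^{-2\beta}+Cm^{-2r}\log(1/t_1)$. This is at most $Cm^{-2\beta}$, since $\log(1/t_1)=6\log^2m$.

Let $q$ be the output law of the SDE started from $p_{t_1}$. By data processing, $\mathrm{KL}(q\|\hat p_0^{\rm SDE})\le\kappa$. By Proposition 4, $q=(1-\eta)p_0+\eta q'$ for $\eta=\eta_m$ and some distribution $q'$. Split the integral defining the divergence accordingly, and use $q\ge(1-\eta)p_0$ and $q\ge\eta q'$ inside the logarithm. This gives

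$$\kappa\ge(1-\eta)\,\mathrm{KL}\big(p_0\|\hat p_0^{\rm SDE}\big)+(1-\eta)\log(1-\eta)+\eta\log\eta.$$

Since $\eta_m$ decays faster than any power of $m$, the claim follows. □

### A.6 Proof of Theorem 5(b)

By (7), $\|u\|_{C^\beta(M)}\le C$, so $\rho+u$ satisfies (3) with a larger $A$. Also $\mathrm{TV}(p_0,\tilde p_0)\le Cm^{-\beta}$. We may therefore replace $\rho$ by $\rho+u$ and assume $u=0$. Then $\hat s_t=f_{t,m}$, where $f_{t,m}$ denotes the best approximation of $s_t$ in $\mathcal F_{t,m}$. Put $e_t=\hat s_t-s_t$.

**Step 1: an inverse inequality.** Let

$$\lambda_m(t)=\log^2m\cdot\min\big(m+1/\sigma,\ \sqrt m/\sigma\big).$$

We claim that if $t\ge B_m^{-6}$, $f\in\mathcal P^d_m$ and $|tf|\le2B_m$ on $\mathbb B_2$, then

$$\|\nabla f\|_{p_t}\le C\lambda_m(t)\|f\|_{p_t}+B_m^{-1}\mathbb 1_{t\le1}. \tag{19}$$

Let $a_j$ be the squared norm of the degree-$j$ Hermite component of $z\mapsto f(y+\sigma z)$, averaged over $y\sim p_0$. For each $J\ge0$,

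$$t^J\|\nabla^Jf\|_{p_t}^2=\sum_{j\le m}j(j-1)\cdots(j-J+1)\,a_j.$$

The case $J=1$ gives $\|\nabla f\|_{p_t}\le\sqrt{m/t}\,\|f\|_{p_t}$ for all $t$. This proves (19) when $t\ge1/(64m)$.

For smaller $t$, apply (8) $J$ times on balls shrinking from $\mathbb B_2$ to $\mathbb B_{3/2}$, and then apply (9) with $R=3/2$. This gives $\|\nabla^Jf\|_{p_t}\le CB_m^7(C_1Jm)^J$, with $C$ and $C_1$ independent of $J$. Splitting $\sum_jja_j$ at any $N\ge2J$,

$$t\|\nabla f\|_{p_t}^2\le N\|f\|_{p_t}^2+C(2/N)^{J-1}t^JB_m^{14}(C_1Jm)^{2J}.$$

Take $J=\lceil20\log^2m\rceil$ and $N=2J+6t(C_1Jm)^2$. The last term is then at most $Ct\,3^{-J}(Jm)^2B_m^{14}\le tB_m^{-2}$. Since $\sqrt{N/t}\le CJ(m+1/\sigma)$, (19) follows.

**Step 2: the gradient of the error.** Let $m_j=2^jm$. By Lemma 3, $-e_t=\sum_{j\ge0}(f_{t,m_{j+1}}-f_{t,m_j})$ in $L^2(p_t)$. The classes are nested, so the $j$th term has norm at most $2E_{m_j}(t)$.

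Direct integration gives $\int_0^\infty(m+1/\sigma)\,\omega_m\,dt\le Cm^{-\beta}$. For the other term of Lemma 3, use $\lambda_m\le\sqrt m\log^2m/\sigma$ and $\int_{t_1}^\infty\frac{dt}{\sigma(\sigma+t)}\le C\log^2m$. It follows that

$$\int_{t_1}^\infty\lambda_{m_{j+1}}E_{m_j}\,dt\le Cm_j^{-\beta}\log^2m_j.$$

Apply (19) to each term of the series and sum. Using also $\|s_t\|_{p_t}\le\sqrt d/\sigma$ and $\lambda_m\ge1/\sigma$, we get

$$\varepsilon:=\frac12\int_{t_1}^T\|\operatorname{div}(p_te_t)\|_{L^1}dt\le C\int_{t_1}^T\Big(\|\nabla e_t\|_{p_t}+\frac{\|e_t\|_{p_t}}\sigma\Big)dt\le Cm^{-\beta}\log^2m.$$

**Step 3: transport.** We argue along characteristics, as do Huang et al. (2024), with a cutoff to allow for explosion. For $a\ge1$ let $e_t^a=\zeta(\cdot/a)e_t$. Let $\Psi_t$ be the ODE flow from time $T$ driven by $s_t+e^a_t$. It is a global diffeomorphism, since this field is smooth with linear growth. As $\partial_tp_t=\frac12\operatorname{div}(p_ts_t)$,

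$$\frac d{dt}\big[p_t(\Psi_t)\det\nabla\Psi_t\big]=-\tfrac12\operatorname{div}(p_te_t^a)(\Psi_t)\det\nabla\Psi_t.$$

So the density $\mu=\inf_{t\in[t_1,T]}p_t(\Psi_t)\det\nabla\Psi_t$ has mass at least $1-\varepsilon-o(1)$ as $a\to\infty$. By construction, $\mu\le p_T$ and $(\Psi_t)_\#\mu\le p_t$ for all $t\in[t_1,T]$.

The $\mu$-integral of the path length is therefore at most $\int_{t_1}^T(\|s_t\|_{p_t}+\|e_t\|_{p_t})\,dt$, uniformly in $a$. Hence the paths that leave $\mathbb B_{a/2}$ have $\mu$-mass $o(1)$. All other paths solve the ODE driven by $\hat s_t$. Started from $p_T$, that ODE thus has a time-$t_1$ law within $\varepsilon$ of $p_{t_1}$ in total variation.

Pinsker's inequality at time $T$ and Proposition 4 now give $\mathrm{TV}(p_0,\hat p_0^{\rm ODE})\le T^{-1/2}+\varepsilon+\eta_m$. □

### A.7 Proof of Theorem 7

Let $\mathcal E(t)$ be the minimum value in (4). By (11) with $q_0=p_0^{(n)}$ and $\tau=0$, it suffices to show that $\int_0^\infty\mathcal E^2dt\to0$. The classes are nested, so we may take $m=\lceil n^{1/k+\epsilon}\rceil$. Call a quantity *negligible* if it decays faster than any power of $n$. Every competitor $f$ below has $|tf|\le n^{C}\le B_m$ on $\mathbb B_2$, and so is feasible.

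Set $h=n^{-1/k-\epsilon/4}$ and $\sigma_0=n^{-1/k-\epsilon/2}$. Call a training point *isolated* if no other lies within distance $2h$. Any ball of radius $b$ has $p_0$-mass at most $Cb^k$. By Markov's inequality and union bounds, with probability tending to one:

- all but a fraction $n^{-\epsilon/8}$ of the points are isolated;
- all pairwise distances exceed $n^{-3}$;
- each point has at most $Q=\lceil8/\epsilon\rceil$ others within distance $h$.

We work on this event and treat four ranges of $t$.

**Case I: $t\le n^{-a}$, for a large constant $a$.** Here $R=2$. Define

$$\ell_i(x)=\Pi\Big[\zeta\Big(\frac{\cdot-y_i}h\Big)\Big](x)\prod_{j\ne i:\ |y_j-y_i|\le h}\frac{|x-y_j|^2}{|y_i-y_j|^2}.$$

The product is at most $(3n^3)^{2Q}$ on $\mathbb B_2$. The approximation error in the first factor is negligible, because $mh\ge n^{3\epsilon/4}$. So the matrix $(\ell_i(y_j))$ differs negligibly from the identity. Inverting it gives polynomials $L_i$ of degree at most $m/4+2Q$, with $L_i(y_j)=\mathbb 1_{i=j}$ and $|L_i|\le n^C$ on $\mathbb B_2$.

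The field $g=\sum_iL_i^2\,(x-y_i)$ lies in $\mathcal P_m^d$ and satisfies $g(y_i)=0$ and $\nabla g(y_i)=I$. For any field $g$, Jensen's inequality gives

$$\big\|g/t+\nabla\log p_t^{(n)}\big\|^2_{p_t^{(n)}}\le\frac1{nt^2}\sum_i\mathbb E\,|g(y_i+\sigma z)-\sigma z|^2. \tag{20}$$

By Taylor's theorem, (8) and (9), the right side is at most $n^{C'}$ for $t\le1/(64m)$, with $C'$ independent of $a$. Fix $a>C'$ so large that $n^{-a}\le1/(64m)$. This range then contributes $o(1)$.

**Case II: $n^{-a}\le t\le\sigma_0^2$.** Let

$$\gamma(x)=\sum_{i\text{ isolated}}\zeta\Big(\frac{x-y_i}h\Big)(x-y_i).$$

The summands have disjoint supports, so $[\gamma]_j\le Ch^{1-j}$. Since $R/(mh)\le n^{-c}$, (10) shows that $\gamma-\Pi\gamma$ is negligible in $L^2(p_t^{(n)})$. Outside an event of negligible probability, $|\sigma z|\le h/2$. Then $\gamma(y_i+\sigma z)$ equals $\sigma z$ for isolated $y_i$ and $0$ for the others. Applying (20) to $\Pi\gamma$ gives $\mathcal E(t)^2\le Cn^{-\epsilon/8}/t$. This range contributes $O(n^{-\epsilon/8}\log n)$.

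**Case III: $\sigma_0^2\le t\le m^{-1/2}$.** Write $p=p_t^{(n)}$ and $\phi=\nabla p/(p+1/n)$. Separating the Gaussian terms with $|x-y_i|\le\sigma\log n$ from the rest gives

$$|\nabla^jp|\le C(\log n/\sigma)^j(p+1/n),\qquad\text{hence}\qquad[\phi]_j\le C(\log n/\sigma)^{j+1}.$$

Since $R/(m\sigma)\le n^{-c}$, (10) shows that $\|\phi-\Pi\phi\|_p$ is negligible. By Cauchy–Schwarz,

$$\|\phi-\nabla\log p\|_p^2\le\|\nabla\log p\|_{L^4(p)}^2\Big(\int\min(p,1/n)\Big)^{1/2}\le\frac Ct\big(n^{-1}+e^{-c/t}\big)^{1/2}.$$

This range contributes $O(n^{-1/2}\log n)$.

**Case IV: $t\ge m^{-1/2}$.** Step 1 of Appendix A.3 applies to $p_0^{(n)}$, so this range contributes a negligible amount.

The four contributions sum to $o(1)$. Finally, $\hat p_0^{\rm SDE}(S)\ge\exp\big(-\mathrm{KL}(p_0^{(n)}\|\hat p_0^{\rm SDE})\big)\to1$. □
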